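\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}

\title{On the growth of optimal trajectories in the damping problem\\ with global contraction on a temporal tree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lednov proved that the trajectory damping a pantograph control system on a temporal tree with the least energy satisfies $\|y\|_{W_2^1}\le C|y_0|$. We find how large this constant can be when all scenarios end by the time $T$. We keep his condition on the edge lengths, exclude very short edges and damping intervals, and take probabilities as the weights. The coefficients obey $|b_j|\le B$ and $0<\delta\le|c_j|\le A$ with $B\ne\delta\sqrt q$, where $q>1$ is the contraction parameter. Put $\gamma=\max\{0,\log_q(B/\delta)-1/2\}$. The largest mean-square norm of the optimal trajectory has the exact order $(T/\ln T)^\gamma$. In contrast, on trees of bounded degree, the largest value of $C$ is
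\[
\exp\Bigl(\frac{\gamma}{2\ln q}\ln^2\frac{T}{\ln T}+O(\ln T)\Bigr).
\]
We also obtain matching upper and lower bounds for all moments of order at least two in terms of the number of branchings. For $\gamma>0$, no moment of order greater than two admits a bound polynomial in $T$.
\end{abstract}

\section{Introduction}

The problem of bringing a system with aftereffect to rest at the least cost goes back to Krasovskii \cite{Kr}. Skubachevskii \cite{Sk} solved it for neutral equations with constant delay, and Rossovskii \cite{Ro} for equations with time-proportional delay. Buterin \cite{Bu1,Bu2} carried the problem with constant delay over to temporal trees. There the paths from the root are the possible scenarios of the process, and the energy is averaged according to their probabilities.

Lednov joined these two directions, first on a star \cite{Le1} and then on an arbitrary finite tree $\cT$ \cite{Le2}. If time is counted from the root, his system has the form
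\begin{equation}\label{sys}
\ell y(t):=y'(t)+b_jy(t)+c_jy(q^{-1}t)=u(t),\quad t\in e_j,\qquad y(0)=y_0,
\end{equation}
where $q>1$, the $e_j$ are the edges, and $y(q^{-1}t)$ is read on the path to the root. The edge $e_j$ begins at the time $\tilde T_j$ and has length $T_j$, and it is assumed that
\begin{equation}\label{lac}
T_j>(q-1)\tilde T_j\quad\text{for all } j.
\end{equation}
On a scenario of duration $\Theta$, the trajectory has to vanish on $[q^{-1}\Theta,\Theta]$. Under these target conditions, one minimizes the energy
\[
\cJ(y)=\sum_j\alpha_j\int_{e_j}(\ell y(t))^2\,dt,\qquad \alpha_j>0.
\]

\begin{theorem}[{\cite[Lemma 4, Theorems 4 and 5]{Le2}}]\label{TL}
Let \eqref{lac} hold. Then the minimizer $y$ exists and is unique. There are positive constants $C_{\cT}$ and $C'_{\cT}$, depending on the system, such that
\begin{equation}\label{apr}
\|y\|_{W_2^1(\cT)}\le C_{\cT}|y_0|,\qquad \cJ(w)\ge C'_{\cT}\|w\|^2_{W_2^1(\cT)}
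\end{equation}
for all continuous $w\in W_2^1(\cT)$ that obey the target conditions and vanish at the root.
\end{theorem}

The proof in \cite{Le2} uses compactness and does not give the size of these constants. Yet $C_{\cT}$ measures how far the optimal control lets the system move from the equilibrium, including on unlikely scenarios. Our aim is to determine how far \eqref{apr} can be made uniform with respect to the tree. We fix positive $A$, $B$, $\delta$ with $\delta\le A$ and assume that
\begin{equation}\label{coef}
|b_j|\le B,\qquad \delta\le|c_j|\le A,\qquad \rho:=\frac{B}{\delta\sqrt q}\ne1.
\end{equation}
The weights are probabilities, all scenarios end by the time $T\ge3q$, and very short edges and damping intervals are excluded (see \eqref{prob} and \eqref{len} below). Put
\[
\gamma:=\max\{0,\log_q\rho\},\qquad H_i:=\Bigl(\max\Bigl\{1,\frac{T}{q^i\ln T}\Bigr\}\Bigr)^{\gamma},\quad i\ge0.
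\]
For $y_0=1$, let $M_r(y)$ be the mean of order $r\in[2,\infty]$ of the $W_2^1$-norm of the optimal trajectory along a random scenario. We prove that
\begin{equation}\label{main}
\kappa^{n+1}H_0(H_1\cdots H_n)^{1-2/r}\le\sup M_r(y)\le C^{n+1}H_0(H_1\cdots H_n)^{1-2/r},
\end{equation}
where the supremum is over all such systems with at most $n$ branchings on each scenario. Here and below, $C$ and $\kappa$ denote various positive constants that depend only on $q$, $A$, $B$ and $\delta$.

Thus, for $\rho>1$, a branching can multiply the worst-case norm by a power of $T$. On trees of bounded degree, the largest $C_{\cT}$ is then superpolynomial but subexponential in $T$, and we find its logarithm up to $O(\ln T)$. Condition \eqref{lac}, which is adopted in \cite{Le2} for definiteness, is essential here: without it the growth can be exponential. For $\rho<1$, the growth is at most polynomial. The borderline case $\rho=1$ is not treated.

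The exponent $\gamma$ has a classical source. Kato and McLeod \cite{KM} showed that, for constant coefficients $b>0$ and $c\neq0$, the nontrivial solutions of the uncontrolled equation have the exact order $t^{-\log_q(b/|c|)}$. For forced equations, see \cite{AL}. Large transients caused by stabilizing controls are known as peaking \cite{SK}. It is also known that mean-square design for systems with multiplicative noise may leave heavy tails \cite{SB,Ch}. These works do not concern the constants in \eqref{apr}, and we know of no earlier quantitative bounds for them. In the upper bound, we use two standard devices: test functions built by repeated convolution \cite[Section 1.3]{Ho}, and control of the variation along iterates of an expanding map, in the spirit of Lasota and Yorke \cite{LY}.

Section 2 states the mean-square result for a star, and Section 3 describes the general setting. The upper and the lower bounds are proved in Sections 4 and 5. Section 6 shows by examples what happens when the assumptions are removed.

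\section{Star-shaped graph}

Let the edge $e_1$ occupy the time interval $[0,T_1]$, where $T_1\ge1$. Let it be followed by edges $e_2,\dots,e_m$, $m\ge2$, which end at some times in $[q(T_1+1),T]$, and let $\alpha_1=\alpha_2+\dots+\alpha_m=1$.

\begin{theorem}\label{TS}
Let \eqref{coef} hold and $T\ge3q$. On every such star, the functions $y$ and $w$ from Theorem~\ref{TL} satisfy
\[
\sum_{j=1}^m\alpha_j\|y\|^2_{W_2^1(e_j)}\le C\Bigl(\frac{T}{\ln T}\Bigr)^{2\gamma}y_0^2,\qquad
\cJ(w)\ge\kappa\Bigl(\frac{\ln T}{T}\Bigr)^{2\gamma}\sum_{j=1}^m\alpha_j\|w\|^2_{W_2^1(e_j)}.
\]
In this class of stars, both estimates are sharp up to constant factors for every $T\ge3q$.
\end{theorem}

The proof is given at the end of Section 5. Let us describe informally the extremal systems for $\rho>1$. An unstable edge followed at the time $s$ by a stable one carries a peak at $s$ that needs no control. The delay produces echoes of this peak at $qs,q^2s,\dots$, whose $L_2$-norms decrease like $\rho^{-k}$. Only the last echoes have to be suppressed. Hence a peak of height $(T/s)^\gamma$ has a bounded cost. Growing such a peak from $y_0=1$ takes a time of order $\ln T$, which explains the factor $(T/\ln T)^\gamma$.

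On a tree, we repeat this effect after each unlikely turn of events. Free growth is then of no use, since by \eqref{lac} the later edges are long, and the optimal control suppresses the unstable mode at their beginning. Instead, we make it profitable for the control to create the next peak. A switch from a stable edge to an unstable one makes an echo arriving at that moment expensive. We place such a switch so that an echo of the old peak hits it exactly, while an echo of the new peak reaches it only with its tail. The two cancel only if the new peak is much higher than the old one.

\section{Statement of the problem on a tree}

As in \cite{Le2}, the tree has edges $e_1,\dots,e_m$, of which only $e_1$ leaves the root. The edges $e_1,\dots,e_d$ end at internal vertices, and the others are called boundary edges. A vertex is \emph{branching} if at least two edges leave it. We parametrize $e_j$ by $t\in[\tilde T_j,\tilde T_j+T_j]$, which differs from the parametrization in \cite{Le2} by a shift.

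For $\omega=\overline{d+1,m}$, the \emph{scenario} $\omega$ is the path from the root to the end of $e_\omega$. Its duration is $\Theta_\omega=\tilde T_\omega+T_\omega$, and $y^\omega$ denotes the restriction of $y$ to it. A function $y\in W_2^1(\cT)=\bigoplus_jW_2^1(e_j)$ is \emph{admissible} if it is continuous on $\cT$ and $y^\omega=0$ on $[q^{-1}\Theta_\omega,\Theta_\omega]$ for all $\omega$. Along a scenario, the coefficients form step functions $b(t)$ and $c(t)$. For $t>\Theta_\omega$, we extend them by their last values and $y^\omega$ by zero, so that $\ell y^\omega=0$ there.

We require that
\begin{equation}\label{prob}
\alpha_1=1,\qquad \alpha_j=\sum_{\omega\text{ through }e_j}\alpha_\omega,\quad j=\overline{1,m},
\end{equation}
\begin{equation}\label{len}
T_j\ge1,\quad j=\overline{1,d},\qquad q^{-1}\Theta_\omega-\tilde T_\omega\ge1,\quad \omega=\overline{d+1,m}.
\end{equation}
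Condition \eqref{prob} is the probabilistic choice of weights from \cite{Bu1}, and \eqref{len} means that $l_j\ge1$ in the notation of \cite{Le2}. For $T\ge3q$, let $\cS(T,n)$ be the class of systems \eqref{sys} obeying \eqref{lac}, \eqref{coef}, \eqref{prob} and \eqref{len} in which every scenario has duration at most $T$ and contains at most $n$ branching vertices.

Write $\|\cdot\|_{0,I}$ and $\|\cdot\|_{1,I}$ for the norms in $L_2(I)$ and $W_2^1(I)$, and put
\[
M_r(y):=\Bigl(\sum_\omega\alpha_\omega\|y^\omega\|^r_{1,(0,\infty)}\Bigr)^{1/r},\qquad
M_\infty(y):=\max_\omega\|y^\omega\|_{1,(0,\infty)}.
\]
Note that $M_2(y)^2=\sum_j\alpha_j\|y\|^2_{W_2^1(e_j)}$ and $\max|y^\omega|\le\|y^\omega\|_{1,(0,\infty)}$. The optimal trajectory depends linearly on $y_0$, and we take $y_0=1$ unless stated otherwise.

We shall use three elementary facts. First, along any scenario, Gronwall's inequality gives $\max_{[0,t]}|y|\le(|y(0)|+\sqrt t\,\|\ell y\|_{0,(0,t)})e^{(A+B)t}$, whence
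\begin{equation}\label{gron}
\|y\|_{1,(0,t)}\le Ce^{\mu t}\bigl(|y(0)|+\|\ell y\|_{0,(0,t)}\bigr),\qquad \mu:=A+B+1.
\end{equation}

Second, to \emph{drop} $y$ at the time $x$ means to replace it for $t>x$ by $y(x)(1+x-t)_+$. The resulting function $\hat y$ satisfies
\begin{equation}\label{drop}
\|\ell\hat y\|_{0,(x,\infty)}\le C\bigl(|y(x)|+\|y\|_{0,(x/q,x)}\bigr).
\end{equation}
By \eqref{len}, dropping at the beginning of an edge ensures the target conditions on all scenarios through this edge.

Third, introduce the conditional inner product and the conditional energy
\[
\langle f,g\rangle_j:=\sum_{\omega\text{ through }e_j}\frac{\alpha_\omega}{\alpha_j}\int_{\tilde T_j}^\infty f^\omega g^\omega\,dt,\qquad \cJ_j(y):=\langle\ell y,\ell y\rangle_j .
\]
Let $y$ be optimal, and let $y^*$ be an admissible function with $y^*(0)=y(0)$ that differs from $y$ only on $e_j$ and its descendants. Then $\cJ(y^*)-\cJ(y)=\alpha_j(\cJ_j(y^*)-\cJ_j(y))$. Such $y^*$ form an affine space, so
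\begin{equation}\label{opt}
\cJ_j(y)\le\cJ_j(y^*),\qquad \langle\ell y,\ell(y^*-y)\rangle_j=0.
\end{equation}
In particular, \eqref{drop} gives
\begin{equation}\label{bell}
\cJ_j(y)^{1/2}\le C\bigl(|y(s)|+\|y\|_{0,(s/q,s)}\bigr),\qquad s=\tilde T_j.
\end{equation}

\section{The upper bounds}

In the next two lemmas, we fix a system in $\cS(T,n)$ and one of its scenarios. We denote by $y$ the restriction of an arbitrary admissible function to this scenario, and put $u=\ell y$. The idea is to solve the equation for the delayed term and so to estimate $y$ backward in time. Each step loses a derivative, which we transfer to a test function.

\begin{lemma}\label{L1}
Let $0<h\le\min\{1,q-1\}$ and $\varepsilon>0$. There is $C_{h,\varepsilon}$, independent of the system and of $T$, such that for every segment $I\subset[1,\infty)$ of length $h$
\[
\min_I|y|\le C_{h,\varepsilon}\sum_{k\ge1}\rho^k\|u\|_{0,q^kI}+\varepsilon\sum_{k\ge1}\rho^kq^{-k/4}\|y\|_{1,q^kI}.
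\]
\end{lemma}

\begin{proof}
Write $f_{(k)}(x):=f(q^kx)$ for $x\in I$. The equation becomes
\[
q^{-k}y_{(k)}'+b_{(k)}y_{(k)}+c_{(k)}y_{(k-1)}=u_{(k)}.
\]
Hence, for a bounded function $\varphi_{k-1}$ and $\psi_k:=\varphi_{k-1}/c_{(k)}$, we have
\begin{equation}\label{step}
\int_Iy_{(k-1)}\varphi_{k-1}\,dx=\int_Iu_{(k)}\psi_k\,dx-q^{-k}\int_Iy_{(k)}'\psi_k\,dx-\int_Iy_{(k)}b_{(k)}\psi_k\,dx.
\end{equation}
By \eqref{lac}, the ratio of the times of consecutive internal vertices exceeds $q$, while the ratio of the endpoints of $I$ does not. So each $q^kI$ contains at most one such time. Given $N\ge1$, there is therefore an open interval $I'\subset I$ of length $h/(N+1)$ on which $b_{(k)}$ and $c_{(k)}$ are constant for $k=\overline{1,N}$.

Let $\chi$ be the uniform probability density on an interval of length $a:=h/(N+1)^2$. Let $\varphi_0$ be the convolution of $N+1$ copies of $\chi$, shifted so that its support is $\overline{I'}$. Define
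\[
\varphi_k:=q^{-k}\psi_k'-b_{(k)}\psi_k,\quad k\le N,\qquad \varphi_k:=-b_{(k)}\psi_k,\quad k>N.
\]
For $k\le N$, the function $\varphi_k$ is a shifted convolution of $N+1-k$ copies of $\chi$ with the measures $(q^{-i}\chi'-b_{(i)}\chi)/c_{(i)}$, $i=\overline{1,k}$, where the coefficients take their values on $I'$. The total variations of these measures do not exceed $(B+2q^{-i}/a)/\delta$. In particular, $\psi_1,\dots,\psi_N$ are Lipschitz on $\mathbb R$ and vanish outside $I'$. Putting
\[
P_N:=\frac1a\prod_{i\ge1}\Bigl(1+\frac{2q^{-i}}{aB}\Bigr),
\]
we obtain $|\varphi_k|\le P_N(B/\delta)^k$ for all $k\ge0$, and $\operatorname{Var}_{\mathbb R}\varphi_N\le2P_N(B/\delta)^N$. For fixed $h$, we have $\ln P_N=O(\ln^2N)$ as $N\to\infty$.

For $k>N$, the function $\psi_k$ is the product of $\varphi_N$ and a step function that has at most $k-N$ jumps and is bounded by $B^{-1}(B/\delta)^{k-N}$. Thus $\operatorname{Var}_{\mathbb R}\psi_k\le2kB^{-1}P_N(B/\delta)^k$.

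Sum \eqref{step} over $k$, integrating by parts for $k\le N$. Since $y_{(k)}=0$ for large $k$, we get
\[
\int_Iy\varphi_0\,dx=\sum_{k\ge1}\int_Iu_{(k)}\psi_k\,dx-\sum_{k>N}q^{-k}\int_Iy_{(k)}'\psi_k\,dx.
\]
The last integral is at most $\max_I|y_{(k)}|\operatorname{Var}_{\mathbb R}\psi_k$ in absolute value. As $\varphi_0$ is a probability density and $B/\delta=\rho\sqrt q$, it follows that
\[
\min_I|y|\le\frac{P_N}{B}\sum_{k\ge1}\rho^k\|u\|_{0,q^kI}+\frac{2P_N}{B}\sum_{k>N}k\rho^kq^{-k/2}\max_{q^kI}|y|.
\]
The length of $q^kI$ is at least $h$, so $\max_{q^kI}|y|\le2h^{-1/2}\|y\|_{1,q^kI}$. It remains to choose $N$ large, since $P_N\sup_{k>N}kq^{-k/4}\to0$.
\end{proof}

\begin{lemma}\label{L2}
For all $s\ge0$,
\[
\|y\|_{1,(s,\infty)}\le C\Bigl(\frac{T}{s+\ln T}\Bigr)^\gamma D,\qquad D:=|y(0)|+\|u\|_{0,(0,\infty)}.
\]
\end{lemma}

\begin{proof}
Put $X(s):=\|y\|_{1,(s,\infty)}$ and $X_*:=\sup_{s\ge1}s^\gamma X(s)<\infty$. For $s\ge1$, divide $[s,\infty)$ into segments $I$ of length $h$. On each of them, $\|y\|_{0,I}\le\min_I|y|+h\|y'\|_{0,I}$. Lemma~\ref{L1} and Minkowski's inequality give
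\[
\|y\|_{0,(s,\infty)}\le hX(s)+C_{h,\varepsilon}\sum_{k\ge1}\rho^k\|u\|_{0,(q^ks,\infty)}+\varepsilon\sum_{k\ge1}\rho^kq^{-k/4}X(q^ks).
\]
In the first sum, only the terms with $q^ks<T$ can be nonzero. Since $\rho\ne1$, this sum is at most $C(T/s)^\gamma D$. Using $\rho\le q^\gamma$ in the second sum, we find
\begin{equation}\label{low}
s^\gamma\|y\|_{0,(s,\infty)}\le(h+C\varepsilon)X_*+CC_{h,\varepsilon}T^\gamma D,\quad s\ge1.
\end{equation}
By the equation, $X(s)\le\|u\|_{0,(s,\infty)}+C\|y\|_{0,(s/q,\infty)}$, and the first term vanishes for $s\ge T$. Estimate the second term by \eqref{low}, using also \eqref{gron} on $(0,1)$ when $s<q$. This yields
\[
X_*\le C(h+\varepsilon)X_*+C(1+C_{h,\varepsilon})T^\gamma D.
\]
Fixing small $h$ and $\varepsilon$, we obtain $X(s)\le C(T/s)^\gamma D$ for $s\ge1$.

This proves the lemma for $s\ge t_*:=\max\{1,\gamma\ln T/(2\mu)\}$. For $s<t_*$, we have $s+\ln T\le C\ln T$, and \eqref{gron} gives $X(s)\le CT^{\gamma/2}D+X(t_*)\le C(T/\ln T)^\gamma D$.
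\end{proof}

We can now pass from one scenario to the whole tree.

\begin{theorem}\label{TU}
For every system in $\cS(T,n)$ and every admissible $w$ with $w(0)=0$, one has $\cJ(w)\ge\kappa H_0^{-2}M_2(w)^2$. The optimal trajectory satisfies $M_2(y)\le CH_0$ and
\[
M_r(y)\le C^{n+1}H_0(H_1\cdots H_n)^{1-2/r},\qquad 2\le r\le\infty.
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{L2} with $s=0$, square, and average over the scenarios. We get $M_2(w)^2\le CH_0^2(w(0)^2+\cJ(w))$ for every admissible $w$. Together with \eqref{bell} for $j=1$, this gives the first two assertions. Since $M_r\le M_2^{2/r}M_\infty^{1-2/r}$, it remains to consider $r=\infty$.

Fix a scenario $\omega$ with branching times $s_1<\dots<s_k$, $k\le n$. Put $s_0:=0$, $s_{k+1}:=\Theta_\omega$, $Y_0:=1$ and $Y_i:=\|y^\omega\|_{1,(0,s_i)}$ for $i\ge1$. Let $e_j$ be the edge of $\omega$ that begins at $s_i$, $0\le i\le k$. Since $s_1\ge1$, estimate \eqref{bell} gives $\cJ_j(y)\le CY_i^2$. The conditional energy is an average, so some scenario $\omega'$ through $e_j$ has $\|\ell y^{\omega'}\|_{0,(s_i,\infty)}\le CY_i$. This scenario coincides with $\omega$ up to the time $s_{i+1}$. Therefore $|y(0)|+\|\ell y^{\omega'}\|_{0,(0,\infty)}\le CY_i$, and Lemma~\ref{L2} and \eqref{gron}, applied to $\omega'$, give
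\begin{equation}\label{rec}
Y_{i+1}\le C\Bigl(1+\Bigl(\frac{T}{s_i+\ln T}\Bigr)^\gamma\Bigr)Y_i,\qquad Y_{i+1}\le Ce^{\mu s_{i+1}}Y_i.
\end{equation}

For $\gamma=0$, the first inequality suffices. For $\gamma>0$, let $\nu\le k$ be the largest index with $s_\nu\le\gamma(q-1)(2\mu q)^{-1}\ln T$. Since $s_{i+1}>qs_i$, we have $s_{\nu+i}+\ln T\ge\kappa q^i\ln T$ for $0\le i\le k-\nu$. Hence
\[
Y_{k+1}\le C^{k-\nu+1}H_0\cdots H_{k-\nu}\,Y_\nu .
\]
If $\nu=0$, the proof is complete, because all $H_i\ge1$. If $\nu\ge1$, the factor $H_n$ has not been used. In this case, $\mu(s_1+\dots+s_\nu)\le\frac\gamma2\ln T$, and the second inequality in \eqref{rec} gives
\[
Y_\nu\le C^\nu T^{\gamma/2}\le C^{\nu+1}H_0\le C^{\nu+1}q^{\gamma n}H_n. \qedhere
\]
\end{proof}

\section{The lower bounds}

In the lemmas of this section, $\rho>1$, the systems belong to $\cS(T,n)$, and all $c_j=-\delta$. Put
\[
L:=\frac{4\gamma q}{B(q-1)},\qquad \beta_0:=\frac{\gamma}{2L}<\frac B8.
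\]
The first lemma describes the echoes of a peak.

\begin{lemma}\label{L3}
Let $a\ge1$ and $\beta\in[\beta_0,B]$. Let measurable functions $f_k$ on $\mathbb R$ satisfy $|f_0(t)|\le e^{-\beta|t-a|}$ and
\[
|f_{k+1}(t)|\le\delta\int_0^\infty e^{-Bx}\bigl|f_k\bigl(q^{-1}(t\pm x)\bigr)\bigr|\,dx,\quad k\ge0,
\]
where the sign may depend on $t$. Then, for every half-line $E$,
\begin{equation}\label{echo}
|f_k(t)|\le C\Bigl(\frac\delta B\Bigr)^ke^{-\beta|q^{-k}t-a|},\qquad
\sup_E|f_k|+\|f_k\|_{0,E}\le C\rho^{-k}e^{-\beta\operatorname{dist}(a,\,q^{-k}E)}.
\end{equation}
Moreover, the sum $f=\sum_kf_k$ satisfies
\begin{equation}\label{tail}
|f(x)|+\|f\|_{0,(x,\infty)}\le C(a/x)^\gamma,\quad x>0.
\end{equation}
\end{lemma}

\begin{proof}
The first estimate follows by induction. The passage from $k$ to $k+1$ multiplies the coefficient of the exponential by at most $\delta/(B-\beta q^{-k-1})$, and $\prod_{k\ge1}(1-q^{-k})>0$. The second estimate follows from the first by integration, since $\delta\sqrt q/B=\rho^{-1}$. Finally, put $\xi_k:=q^{-k}x/a$, so that $\rho^{-k}=(a/x)^\gamma\xi_k^\gamma$. The left-hand side of \eqref{tail} is at most $C(a/x)^\gamma\sum_k\xi_k^\gamma e^{-\beta_0(\xi_k-1)_+}$. The $\xi_k$ form a geometric progression with ratio $q^{-1}$, and $\gamma>0$, so this sum is bounded uniformly in $x/a$.
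\end{proof}

\begin{lemma}\label{L4}
Let an edge end at the time $a\ge1$ and be followed, with conditional probability $1-p$, by a boundary edge $[a,T]$ with $b=B$. Let $Y\in W_2^1(0,a)$ satisfy $|Y(t)|\le ze^{-\beta(a-t)}$, where $\beta\in[\beta_0,B]$. Then $Y$ can be continued beyond this vertex so that the target conditions hold and the conditional mean of $\|\ell Y\|^2_{0,(a,\infty)}$ is at most $Cz^2((a/T)^{2\gamma}+p)$.
\end{lemma}

\begin{proof}
Let $f_0$ equal $0$ for $t<0$, $Y$ on $[0,a]$, and $Y(a)e^{-B(t-a)}$ for $t>a$. Let
\[
f_{k+1}(t):=\delta\int_a^te^{-B(t-x)}f_k(q^{-1}x)\,dx\quad\text{for }t>a,\qquad f_{k+1}(t):=0\quad\text{for }t\le a.
\]
Lemma~\ref{L3} applies to $f_k/z$. The sum $f$ continues $Y$ and solves $\ell f=0$ on the boundary edge. Drop it at the time $T/q-1\ge\max\{a,T/(2q)\}$. By \eqref{drop} and \eqref{tail}, the energy is at most $Cz^2(a/T)^{2\gamma}$. On the other outgoing edges, drop $Y$ at the time $a$. They contribute at most $Cpz^2$.
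\end{proof}

From now on, $\theta\in(0,1)$ is a sufficiently small number, and $R$ is a sufficiently large number chosen after $\theta$. Both depend only on $q$, $A$, $B$, $\delta$. In Lemmas~\ref{L5}--\ref{L8}, the constants $C$ and $\kappa$ do not depend on $\theta$ and $R$. We say that $y$ has a \emph{peak of height} $z>0$ at a vertex with time $s$ if, along the path to this vertex,
\begin{equation}\label{peak}
y(s)=z,\qquad \|y-ze^{\beta(t-s)}\|_{0,(s/q,s)}\le\theta z\quad\text{for some }\beta\in[\beta_0,B].
\end{equation}

\begin{lemma}\label{L5}
Let $s=L\ln T$ and $G:=(T/s)^\gamma\ge R$. Let $e_1=[0,s]$ and $b_1=-\beta$, where $e^{\beta s}=\theta G$. Suppose that $e_1$ is followed, with probability at least $1-G^{-2}$, by a boundary edge $[s,T]$ with $b=B$. Then $\beta\in[\beta_0,2\beta_0]$, and the optimal trajectory has a peak of height at least $\theta G/2$ at the end of $e_1$.
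\end{lemma}

\begin{proof}
If $R$ is large, then so are $T$ and $s$. Hence $\beta=(\gamma\ln T-\gamma\ln s+\ln\theta)/(L\ln T)$ lies in $[\beta_0,2\beta_0]$. On $e_1$, the function $\zeta:=e^{-\beta t}y$ satisfies
\begin{equation}\label{zeta}
\zeta'(t)=\delta e^{-\beta't}\zeta(q^{-1}t)+e^{-\beta t}u(t),\qquad \zeta(0)=1,\qquad \beta':=(1-q^{-1})\beta.
\end{equation}
The solution $\zeta_0$ for $u=0$ obeys $1\le\zeta_0\le e^{\delta/\beta'}$. Continue $Y=e^{\beta t}\zeta_0$ by Lemma~\ref{L4} with $z=C\theta G$. This shows that the optimal trajectory has $\cJ(y)\le C\theta^2$, and so $\|u\|_{0,(0,s)}\le C\theta$. By Gronwall's inequality, $|\zeta-\zeta_0|\le C\theta\le1/2$ on $[0,s]$. Thus $y(s)\ge\theta G/2$.

For $t\in(s/q,s)$, integration of \eqref{zeta} gives $|\zeta(t)-\zeta(s)|\le Ce^{-\beta's/q}$. Consequently,
\[
\|y-y(s)e^{\beta(t-s)}\|_{0,(s/q,s)}\le Ce^{-\beta's/q}y(s)\le\theta y(s). \qedhere
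\]
\end{proof}

We turn to the block that produces each subsequent peak. Let
\begin{equation}\label{block}
s\ge L\ln T,\qquad G:=(T/s)^\gamma\ge R,\qquad e^{B\lambda}=\theta G,\qquad \sigma:=qs+\lambda,\qquad \tau:=q^3s.
\end{equation}
The block consists of the consecutive edges $[s,\sigma]$, $[\sigma,\tau]$ and $[\tau,T]$ with $b=-B$, $B$ and $-B$, respectively. The last of them is a boundary edge. In Lemmas~\ref{L6} and \ref{L7}, we accordingly put $b(t)=B$ on $(\sigma,\tau)$ and $b(t)=-B$ on the rest of $\mathbb R$. Functions may jump at $\sigma$ and $\tau$, and $\ell f=f'+bf-\delta f(q^{-1}\cdot)$ is computed away from these points. Write $[f]:=f(\tau-0)-f(\tau+0)$.

Put $g:=(1-q^{-1})s/2$, $\varepsilon:=e^{-Bg}$ and $\eta:=e^{-\beta_0\lambda/q}$. By the choice of $L$, we have $Bg\ge2\gamma\ln T\ge2\ln G$. So, for large $R$,
\begin{equation}\label{small}
0<\lambda\le g,\qquad \varepsilon\le G^{-2},\qquad \varepsilon\le e^{-\beta_0g}\le\eta\le\theta .
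\end{equation}
Consider the distances $|q^{-k}t-a|$ for $t\in\{s,\sigma,\tau\}$, $a\in\{s,\sigma\}$ and $k\ge0$. With $\lambda$ replaced by zero, each of them would be zero or at least $2g$. Hence all of them are at least $g$, except those with $k=0$, $t=a$ and the following three:
\begin{equation}\label{res}
|q^{-1}\sigma-s|=\lambda/q,\qquad |q^{-2}\tau-\sigma|=\lambda,\qquad |q^{-3}\tau-s|=0.
\end{equation}

Define the operator
\[
Sf(t):=\begin{cases}
\displaystyle\phantom{-}\delta\int_0^\infty e^{-Bx}f\bigl(q^{-1}(t-x)\bigr)dx,& t\in(\sigma,\tau),\\[3mm]
\displaystyle-\delta\int_0^\infty e^{-Bx}f\bigl(q^{-1}(t+x)\bigr)dx,& t\notin(\sigma,\tau).
\end{cases}
\]
A direct calculation gives
\begin{equation}\label{S}
(Sf)'+bSf=\delta f(q^{-1}\cdot),\qquad [Sf]=\delta\int_{\mathbb R}e^{-B|x|}f\bigl(q^{-1}(\tau+x)\bigr)dx.
\end{equation}
Given $\beta\in[\beta_0,B]$, let $U_0(t)$ equal $e^{\beta(t-s)}$ for $t\le s$ and $e^{-B(t-s)}$ for $t\ge s$. Let $V_0(t):=e^{-B|t-\sigma|}$. Put
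\[
U_k:=S^kU_0,\qquad V_k:=S^kV_0,\qquad U:=\sum_{k\ge0}U_k,\qquad V:=\sum_{k\ge0}V_k.
\]
Thus $U$ is the old peak with its echoes, and $V$ is the new one. Lemma~\ref{L3} applies to $U_k$ with $a=s$, and to $V_k$ with $a=\sigma$ and $B$ in place of $\beta$. By \eqref{echo} and \eqref{S}, both series converge in $W_2^1$ on each of the three intervals into which $\sigma$ and $\tau$ divide the line. Finally, let $u_*(t):=-2Be^{-B(t-s)}$ on $(s,qs)$ and $u_*:=0$ elsewhere.

\begin{lemma}\label{L6}
One has $\kappa\le-[U]\le C$ and $\kappa\le\theta G\,[V]\le C$. Moreover,
\begin{gather*}
\|\ell U-u_*\|_{0,(s,\infty)}+\|U-U_0\|_{0,(-\infty,s)}+|U(s)-1|+|U(\sigma\pm0)|\le C\eta,\\
\|\ell V\|_{0,(s,\infty)}+\|V\|_{0,(-\infty,s)}+\|V-V_0\|_{0,(-\infty,\sigma)}+|V(s)|+|V(\sigma\pm0)-1|\le C\varepsilon.
\end{gather*}
\end{lemma}

\begin{proof}
By \eqref{S}, we have $\ell U=U_0'+bU_0$. For $t>s$, this equals $0$ on $(\sigma,\tau)$ and $-2BU_0$ elsewhere. Similarly, $\ell V$ equals $0$ for $t<\tau$ and $-2BV_0$ for $t>\tau$. This gives the bounds on $\ell U$ and $\ell V$. The other displayed bounds follow by summing \eqref{echo} over $k$ and using \eqref{small} and \eqref{res}. In the same way,
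\[
[U]=[U_3]+O(\eta),\quad |[U_3]|\le C,\qquad [V]=[V_2]+O(\varepsilon),\quad |[V_2]|\le Ce^{-B\lambda}.
\]

For the lower bounds, put $E_{k,a}(t):=e^{-B|q^{-k}t-a|}$ and note that
\begin{equation}\label{pos}
\int_0^\infty e^{-Bx}E_{k,a}\bigl(q^{-1}(t\pm x)\bigr)dx\ge\frac{1}{2B}E_{k+1,a}(t).
\end{equation}
We claim that, on the whole line,
\[
V_1\ge\kappa E_{1,\sigma}-C\varepsilon,\qquad -U_1\ge\kappa E_{1,s}-C\eta,\qquad -U_2\ge\kappa E_{2,s}-C\eta.
\]
The first inequality holds on $(\sigma,\tau)$ by \eqref{pos}, while elsewhere both $V_1$ and $E_{1,\sigma}$ are $O(\varepsilon)$. The second holds outside $(\sigma,\tau)$ by \eqref{pos} and $U_0\ge E_{0,s}$, while on $(\sigma,\tau)$ both $U_1$ and $E_{1,s}$ are $O(\eta)$. The third follows on $(\sigma,\tau)$ from the second and \eqref{pos}, while elsewhere both $U_2$ and $E_{2,s}$ are $O(\eta)$.

Now \eqref{S} and \eqref{pos} give $[V_2]\ge\kappa e^{-B\lambda}-C\varepsilon$ and $-[U_3]\ge\kappa-C\eta$. It remains to use \eqref{small} and $e^{-B\lambda}=(\theta G)^{-1}\ge G^{-1}$.
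\end{proof}

\begin{lemma}\label{L7}
Let $v\in W_2^1(0,\infty)$ and $D(v):=\|\ell v\|_{0,(s,\infty)}+\|v\|_{0,(s/q,s)}$. Then
\[
\max_{[s,\sigma]}|v|\le C\theta G\,D(v),\qquad \|v-v(\sigma)V\|_{1,(s,\sigma)}\le CD(v).
\]
\end{lemma}

\begin{proof}
Put $f:=v-v(\sigma)V$ and
\[
Q^2:=\|f'\|^2_{0,(s,\infty)}+B^2\|f\|^2_{0,(s,\infty)}+Bf(\tau-0)^2+Bf(\tau+0)^2.
\]
Integrating $2bff'$ over $(s,\sigma)$, $(\sigma,\tau)$ and $(\tau,\infty)$, we get
\[
\|f'+bf\|^2_{0,(s,\infty)}=Q^2+Bf(s)^2-Bf(\sigma-0)^2-Bf(\sigma+0)^2.
\]
On the other hand,
\[
\|f'+bf\|_{0,(s,\infty)}\le\|\ell f\|_{0,(s,\infty)}+\delta\sqrt q\,\|f\|_{0,(s/q,\infty)}\le CD(f)+\rho^{-1}Q.
\]
Since $\rho>1$, these relations and Lemma~\ref{L6} yield
\[
Q\le C\bigl(D(f)+|f(\sigma-0)|+|f(\sigma+0)|\bigr)\le C\bigl(D(v)+\varepsilon|v(\sigma)|\bigr).
\]
The function $v$ is continuous, so $|v(\sigma)|\,[V]=|[f]|\le CQ$. Hence $|v(\sigma)|\le C\theta GQ$. As $\varepsilon\theta G\le R^{-1}$, we conclude that $Q\le CD(v)$. Both assertions follow, because $|V|\le C$ and $\theta G\ge1$.
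\end{proof}

\begin{lemma}\label{L8}
Let the tree contain the block \eqref{block} with the first edge $e_j=[s,\sigma]$. Suppose that, conditionally on $e_j$, the scenario running through the whole block has probability at least $1-(\sigma/T)^{2\gamma}$. If the optimal trajectory has a peak of height $z$ at the beginning of $e_j$, then it has a peak of height at least $\kappa\theta Gz$ at the end of $e_j$.
\end{lemma}

\begin{proof}
Rescale $y_0$ so that $z=1$, and take $\beta$ in the definition of $U$ from \eqref{peak}. Call the scenario through the block the main one. The other scenarios through $e_j$ have total conditional probability at most $CG^{-2}\le1/2$. Put
\[
Z:=-[U]/[V],\qquad F:=U+ZV.
\]
Then $F$ is continuous at $\tau$. By Lemma~\ref{L6}, \eqref{peak} and \eqref{small}, we have $\kappa\theta G\le Z\le C\theta G$ and
\begin{equation}\label{F}
\|\ell F-u_*\|_{0,(s,\infty)}+\|F-y\|_{0,(s/q,s)}+|F(s)-1|+|F(\sigma\pm0)-Z|\le C\theta.
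\end{equation}

We turn $F$ into a function $y^*$ to which \eqref{opt} applies. On the main scenario, take $y$ for $t\le s$ and $F$ for $t>s$. Remove the jumps at $x=s$ and $x=\sigma$ by adding, for $t>x$, a multiple of $(1+x-t)_+$. By \eqref{F}, both multiples are $O(\theta)$. Then drop the function at the time $T/q-1\ge\tau$. By \eqref{drop} and \eqref{tail}, the norm of the control after this time is at most $C(1+Z)(\sigma/T)^\gamma+C\theta\le C\theta$. On the other edges leaving the end of $e_j$, drop the function at the time $\sigma$; should other edges leave the vertex at $\tau$, drop it there at the time $\tau$. These scenarios add at most $CG^{-2}(\theta G)^2=C\theta^2$ to the conditional energy. Together with \eqref{F}, this gives
\[
\langle\ell y^*-u_*,\ell y^*-u_*\rangle_j\le C\theta^2,\qquad y^*(\sigma)=Z+O(\theta),
\]
where $u_*$ is regarded as a function supported on $e_j$.

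Put $w:=y^*-y$ and $W:=\cJ_j(w)^{1/2}$. On the main scenario, $D(w)\le\sqrt2\,W$. Since $w=0$ up to the time $s$, we have $\ell w=w'-Bw$ on $(s,qs)$. Hence, by Lemma~\ref{L7},
\[
|\langle u_*,\ell w\rangle_j|=2Be^{-B(q-1)s}|w(qs)|\le C\varepsilon\theta GW\le C\theta W.
\]
By \eqref{opt}, $W^2=\langle\ell y^*,\ell w\rangle_j\le C\theta W$, that is, $W\le C\theta$. Applying Lemma~\ref{L7} again, we get $|w(\sigma)|\le C\theta^2G$. Therefore
\[
y(\sigma)\ge\kappa\theta G-C\theta-C\theta^2G\ge\kappa\theta G/2
\]
for small $\theta$ and large $R$.

It remains to check the shape of the new peak. By \eqref{bell} and \eqref{peak}, we have $D(y)\le C$ on the main scenario. Lemmas~\ref{L6} and \ref{L7} give
\[
\|y-y(\sigma)e^{B(t-\sigma)}\|_{0,(s,\sigma)}\le C+C\varepsilon y(\sigma)\le\theta y(\sigma)
\]
for large $R$. Since $\sigma/q>s$, this is \eqref{peak} at the time $\sigma$ with $\beta=B$.
\end{proof}

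We now fix $\theta$ and $R$, and join the blocks into one tree.

\begin{theorem}\label{TLow}
Let $\rho\ne1$. For all $T\ge3q$ and $n\ge0$, the class $\cS(T,n)$ contains a system, with at most two edges leaving each vertex, whose optimal trajectory satisfies
\[
M_r(y)\ge\kappa^{n+1}H_0(H_1\cdots H_n)^{1-2/r},\qquad 2\le r\le\infty.
\]
For $n=0$, the tree can be taken to consist of two consecutive edges.
\end{theorem}

\begin{proof}
Let $R'>1$ be a large constant. We always have $M_r(y)\ge1$. So, if $H_0<R'$, which includes the case $\rho<1$, any system of the class on the edges $[0,1]$, $[1,T]$ will do. Otherwise, replace $n$ by the largest $n'\le n$ with $H_{n'}\ge R'$. The omitted factors are absorbed into $\kappa^{n+1}$. Thus we may assume that $H_n\ge R'$.

Put $s_1:=L\ln T$, $G_i:=(T/s_i)^\gamma$ and
\[
s_{i+1}:=qs_i+B^{-1}\ln(\theta G_i),\quad i=\overline{1,n}.
\]
As long as $1<\theta G_i\le T^\gamma$, the recursion gives
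\[
q^{i}L\ln T\le s_{i+1}\le q^{i}\Bigl(L+\frac{\gamma}{B(q-1)}\Bigr)\ln T.
\]
For large $R'$, it follows by induction that $\kappa H_i\le G_i\le CH_i$ and $G_i\ge R$ for $i=\overline{1,n}$. Also, $G_1\ge\kappa H_0\ge R$.

Take the first edge $[0,s_1]$ and the boundary edge $[s_1,T]$ from Lemma~\ref{L5}. For $i=\overline{1,n}$, take the block \eqref{block} with $s=s_i$, whose first edge is $[s_i,s_{i+1}]$. Attach the blocks so that $[0,s_1],[s_1,s_2],\dots,[s_n,s_{n+1}]$ form a path. The branching vertices lie on this path at the times $s_1,\dots,s_n$. At the time $s_i$, assign the conditional probability $G_i^{-2}$ to the edge $[s_i,s_{i+1}]$, and $1-G_i^{-2}$ to the other edge.

In each block, $\sigma>qs$ and $\tau/q-\sigma\ge g>0$. For large $R'$, all edges are longer than $1$, and $T/q$ exceeds the time of every internal vertex by at least $1$. Hence \eqref{lac} and \eqref{len} hold, and the system belongs to $\cS(T,n)$.

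By Lemma~\ref{L5} and $n$ applications of Lemma~\ref{L8}, the value of $y$ at the end of the path is at least
\[
\tfrac12\theta G_1\prod_{i=1}^n(\kappa\theta G_i).
\]
The scenario through this vertex has probability $(G_1\cdots G_n)^{-2}$. Its contribution to $M_r(y)$ gives the assertion.
\end{proof}

Theorems~\ref{TU} and \ref{TLow} together prove \eqref{main}.

\begin{proof}[Proof of Theorem~\ref{TS}]
The stars in question belong to $\cS(T,1)$, so both estimates are contained in Theorem~\ref{TU}. Theorem~\ref{TLow} with $n=0$ gives a star with $m=2$ and $M_2(y)\ge\kappa H_0$. On this star, the function $w:=y-(1-t)_+$ satisfies $w(0)=0$, $\cJ(w)\le C$ and $M_2(w)\ge\kappa H_0-C$. This proves the sharpness of the second estimate for large $H_0$. For bounded $H_0$, it follows from the inequality $\cJ(w)\le CM_2(w)^2$, which holds for all admissible $w$.
\end{proof}

We can now describe the first constant in \eqref{apr}.

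\begin{corollary}\label{Cor}
Fix $\Delta\ge2$. Consider the systems obeying \eqref{lac}, \eqref{coef}, \eqref{prob} and \eqref{len} in which all scenarios end by the time $T$ and at most $\Delta$ edges leave each vertex. Let $C(T)$ be the least constant such that $\|y\|_{W_2^1(\cT)}\le C(T)|y_0|$ for all of them. Then, as $T\to\infty$,
\[
\ln C(T)=\frac{\gamma}{2\ln q}\ln^2\frac{T}{\ln T}+O(\ln T).
\]
Over the same systems, for $y_0=1$ and $2\le r\le\infty$,
\[
\ln\sup M_r(y)=\Bigl(1-\frac2r\Bigr)\frac{\gamma}{2\ln q}\ln^2\frac{T}{\ln T}+O(\ln T).
\]
\end{corollary}

\begin{proof}
By \eqref{lac} and \eqref{len}, the $k$th internal vertex of a scenario has time in $[q^{k-1},T/q)$. So all these systems belong to $\cS(T,n)$ with $n=\lfloor\log_qT\rfloor$. Each has at most $\Delta^n$ scenarios, whence
\[
M_\infty(y)\le\|y\|_{W_2^1(\cT)}\le\Delta^{n/2}M_\infty(y).
\]
It remains to apply Theorems~\ref{TU} and \ref{TLow} and to note that
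\[
\sum_{i=1}^n\ln H_i=\gamma\sum_{i\ge1}\Bigl(\ln\frac T{\ln T}-i\ln q\Bigr)_+=\frac{\gamma}{2\ln q}\ln^2\frac{T}{\ln T}+O(\ln T).\qedhere
\]
\end{proof}

\section{The role of the assumptions}

Some restriction like \eqref{len} is needed for $C(T)$ to be finite: on a single edge of length $T_1$, every admissible function with $y_0=1$ has $\|y'\|^2_{0,(0,T_1)}\ge q/T_1$. The next examples show that the growth can be exponential if one removes the bound $|c_j|\ge\delta$, or condition \eqref{prob}, or, for $\rho>1$, condition \eqref{lac}.

\begin{example}
Take two consecutive edges $[0,a]$ and $[a,T]$ with $T=q(3a+1)$, $b_1=-B$ and $b_2=B$.

First let $c_1=c_2=0$ and $\alpha_1=\alpha_2=1$. Dropping the uncontrolled solution at the time $3a$ shows that $\cJ(y)\le Ce^{-2Ba}$. Hence $y(a)=e^{Ba}\bigl(1+\int_0^ae^{-Bt}u\,dt\bigr)\ge e^{Ba}/2$ for large $a$.

Now let $c_1=c_2=-\delta$, $\alpha_1=1$ and $\alpha_2\to0$. Dropping the uncontrolled solution at the time $a$ shows that $\cJ(y)\to0$. So, on $[0,a]$, the optimal trajectory tends uniformly to the uncontrolled solution, which is at least $e^{Bt}$. Again $y(a)\ge e^{Ba}/2$ for small $\alpha_2$.
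\end{example}

\begin{example}
Let $\rho>1$, and keep all assumptions except \eqref{lac}. The statement of the problem in Section 3 remains meaningful. By \eqref{gron}, the functional $\cJ$ is still coercive, so the minimizer exists and is unique. Neither \eqref{opt} nor Lemma~\ref{L4} uses \eqref{lac}.

Fix a small $\varepsilon>0$, let $T$ be large, and put $n=\lfloor\varepsilon T\rfloor$. Take a path of edges $[k-1,k]$, $k=\overline{1,n}$, with $b=-B$. At the end of the $k$th edge, attach a boundary edge $[k,T]$ with $b=B$. Give it the conditional probability $1-\varepsilon^{2\gamma}$ for $k<n$ and $1$ for $k=n$. Let all $c_j=-\delta$. We claim that, along the path,
\begin{equation}\label{ind}
y(k)\ge e^{Bk/2},\qquad 0<y(t)\le2y(k)e^{-B(k-t)/2},\quad 0\le t\le k,\qquad k=\overline{0,n}.
\end{equation}

This is clear for $k=0$. Suppose it holds for some $k<n$, and let $Y$ be the uncontrolled continuation of $y|_{[0,k]}$ to $[0,k+1]$. On $[k,k+1]$, we have $Y'\ge BY$ and $y(k)\le Y\le Cy(k)$. Lemma~\ref{L4} with $a=k+1$, $\beta=B/2$ and $z=Cy(k)$, together with \eqref{opt}, gives $\|\ell y\|_{0,(k,k+1)}\le C\varepsilon^\gamma y(k)$. By Gronwall's inequality, $|y-Y|\le C\varepsilon^\gamma Y$ on $[k,k+1]$. For small $\varepsilon$, it follows that $y(k+1)\ge e^{B/2}y(k)$ and $0<y(t)\le2y(k+1)e^{-B(k+1-t)}$ on $[k,k+1]$. This proves \eqref{ind} for $k+1$. In particular,
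\[
\max_{\cT}|y|\ge e^{B\lfloor\varepsilon T\rfloor/2}.
\]
\end{example}

\end{document}
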